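# FAIR PARALLEL ALGORITHMS FOR QUASI-VARIATIONAL INCLUSIONS AND COMMON FIXED POINTS IN REFLEXIVE STRICTLY CONVEX SPACES WITH A UNIFORMLY GÂTEAUX DIFFERENTIABLE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an anchored parallel forward-backward algorithm for a consistent finite system of quasi-variational inclusions and fixed point problems of nonexpansive mappings. The space is reflexive and strictly convex and has a uniformly Gâteaux differentiable norm. The forward steps are nonexpansive, the anchor weights tend to zero and have divergent sum, and the other parameters vary arbitrarily in suitable compact intervals. We prove that the iterates converge strongly to a solution if and only if the operators are selected fairly. This extends a theorem of Puangpee and Suantai. In uniformly convex spaces their farthest-point rule is fair, so it needs neither a weakly continuous duality mapping nor slowly varying parameters. An arbitrarily slowly growing, unbounded priority for unused operators makes uniform convexity unnecessary as well. Counterexamples show that strict convexity cannot be omitted, and that the unmodified rule can fail in a strictly convex 2-uniformly smooth space.

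**Key Words and Phrases**: Accretive operator, variational inclusion problem, Halpern iteration, control sequence, strictly convex Banach space, strong convergence.

**2020 Mathematics Subject Classification**: 47H06, 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. Given $A:C\to X$ and $B:X\to 2^X$, the *quasi-variational inclusion problem* asks for a point $x$ with

$$0\in Ax+Bx. \tag{1.1}$$

Convex minimization problems and variational inequalities can be written in this form. We consider $N$ such inclusions together with nonexpansive mappings $S_1,\dots,S_M:C\to C$, and look for a point of

$$\Omega:=\Big(\bigcap_{i=1}^M F(S_i)\Big)\cap\Big(\bigcap_{k=1}^N(A_k+B_k)^{-1}0\Big),$$

where $F(S)$ is the fixed point set of $S$.

The forward-backward method [13, 16] treats (1.1) by iterating $J^B_\lambda(I-\lambda A)$, where $J_\lambda^B=(I+\lambda B)^{-1}$. López et al. [14] combined it with Halpern's anchoring [10] and obtained strong convergence in uniformly convex, $q$-uniformly smooth spaces. Suantai et al. [19] treated an inclusion and a fixed point problem together, with the anchor inside the resolvent. In 2021, Puangpee and Suantai [17] proposed the parallel scheme

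$$\begin{cases} y_{k,n}=J^{B_k}_{\lambda_n}(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nA_kx_n), & k_n\in\arg\max_k\|y_{k,n}-x_n\|,\\ z_{i,n}=(1-\gamma_{i,n})S_ix_n+\gamma_{i,n}y_{k_n,n}, & i_n\in\arg\max_i\|z_{i,n}-x_n\|,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)z_{i_n,n},\end{cases} \tag{1.2}$$

where $u_n\to u'$, the $A_k$ are inverse strongly accretive and the $B_k$ are $m$-accretive. Related farthest-point rules appear in [1, 7]. Their main result [17, Theorem 3.4] gives strong convergence when $X$ is uniformly convex and $q$-uniformly smooth and has a weakly sequentially continuous duality mapping. It also requires $\inf\beta_n>0$ and vanishing successive differences of the step sizes and of the parameters $\gamma_{i,n}$.

Two lines of work on Halpern's method allow more general spaces. The first treats a fixed mapping: Suzuki [20] considered one averaged mapping, and Zegeye and Shahzad [22] considered a fixed convex combination of resolvents in reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm. The second lets the mapping change freely. The closest result here is that of Aoyama and Toyoda [3, Theorem 3.1] on

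$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n. \tag{1.3}$$

It requires $\{T_n\}$ to be a strongly nonexpansive sequence satisfying the so-called NST condition. For averages of general nonexpansive mappings, both properties are derived in [3] from uniform convexity. In either line of work, the proof shows that the iterates are approximate fixed points. We know of no earlier convergence theorem for such schemes that allows irregular, state-dependent switching among general nonexpansive mappings without uniform convexity.

In this paper we replace the two selections in (1.2) by arbitrary convex weights. Assume that $\Omega\neq\emptyset$, that $X$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and that the operators and parameters satisfy the conditions listed at the start of Section 3. We prove the following.

* The algorithm converges strongly to a point of $\Omega$ if and only if it is *fair*. This means that no operator keeps a residual bounded away from zero, while receiving vanishing weight, over arbitrarily long periods (Theorem 3.6).
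* If $X$ is uniformly convex, the rule in (1.2) is fair. This gives [17, Theorem 3.4] without weak continuity of the duality mapping, the difference conditions, or the lower bound on $\beta_n$ (Corollary 4.1).
* Without uniform convexity, the farthest-point rule becomes fair once the residuals are multiplied by any factor that tends to infinity with the waiting time. All almost cyclic rules are fair too (Corollaries 4.2–4.4).

Section 6 shows that strict convexity cannot be omitted, and that for the unmodified scheme (1.2) it cannot replace uniform convexity.

Our convergence proof does not pass through $\|x_{n+1}-x_n\|\to0$. It uses the minimum value of a penalized asymptotic distance function. This value is upper semicontinuous on the space of free ultrafilters and is monotone under the shift. It is therefore constant along some orbit of the shift, and on such an orbit strict convexity forces the minimizer into $\Omega$.

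## 2. Preliminaries

When $X$ is smooth, $j:X\to X^*$ denotes the normalized duality mapping, so that $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$ and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle,\quad x,y\in X. \tag{2.1}$$

If the norm is uniformly Gâteaux differentiable, then $j$ is uniformly norm-to-weak\* continuous on bounded sets (see [3, Section 2]). Every $q$-uniformly smooth space is reflexive and has such a norm.

In a smooth space, a retraction $Q$ of a closed convex set onto a subset $D$ is sunny and nonexpansive if and only if

$$\langle x-Qx,j(y-Qx)\rangle\le0 \tag{2.2}$$

for all $x$ in its domain and all $y\in D$ (see [9]). An operator $B$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for every $\lambda>0$.

**Lemma 2.1.** ([4]) *If $X$ is smooth and $B$ is $m$-accretive, then for $x,y\in X$ and $\lambda,\mu>0$,*

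$$\|J^B_\lambda x-J^B_\lambda y\|^2\le\langle x-y,j(J^B_\lambda x-J^B_\lambda y)\rangle,\qquad \|J^B_\lambda x-J^B_\mu x\|\le\frac{|\lambda-\mu|}{\lambda}\|J^B_\lambda x-x\|.$$

**Lemma 2.2.** ([14]) *Let $X$ be $q$-uniformly smooth with smoothness coefficient $\kappa_q$ and generalized duality mapping $j_q$. Let $A:C\to X$ be $\alpha$-inverse strongly accretive of order $q$, that is, $\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ on $C$. Then $I-\lambda A$ is nonexpansive for $0<\lambda\le(\alpha q/\kappa_q)^{1/(q-1)}$.*

Let $\mathbb N^*$ be the compact Hausdorff space of free ultrafilters on $\mathbb N$. For each bounded real sequence $\{a_n\}$, the function $U\mapsto\lim_Ua_n$ is continuous on $\mathbb N^*$. The shift $U\mapsto U+1$, defined by $\lim_{U+1}a_n=\lim_Ua_{n+1}$, is a homeomorphism of $\mathbb N^*$. We write $U+l$, $l\in\mathbb Z$, for its iterates.

In the next two lemmas the norm is uniformly Gâteaux differentiable, $U\in\mathbb N^*$, and $\{x_n\},\{y_n\}$ are bounded. Put

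$$\phi(x,y):=\|x\|^2-2\langle x,j(y)\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$

Parts (b) and (c) below are well known; see [12].

**Lemma 2.3.** *(a) If $\lim_U\phi(x_n,y_n)=0$, then $\lim_U\langle w,j(x_n)-j(y_n)\rangle=0$ for all $w\in X$.*

*(b) If $X$ is uniformly convex and $\lim_U\phi(x_n,y_n)=0$, then $\lim_U\|x_n-y_n\|=0$.*

*(c) If $X$ is strictly convex and $\phi(x,y)=0$, then $x=y$.*

*Proof.* By (2.1), for $t>0$,

$$0\le\phi(x_n+tw,y_n)\le\phi(x_n,y_n)+2t\langle w,j(x_n+tw)-j(y_n)\rangle.$$

Take the limit along $U$, divide by $t$ and let $t\downarrow0$. Doing the same with $-w$ proves (a).

In (b), the norms $\|x_n\|$ and $\|y_n\|$ have a common limit $r$ along $U$, and $\lim_U\langle x_n+y_n,j(y_n)\rangle=2r^2$. Hence $\lim_U\|x_n+y_n\|=2r$, and uniform convexity applies. The same computation for constant sequences proves (c). □

The next lemma is a penalized form of an argument of Reich [18] and Takahashi and Ueda [21].

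**Lemma 2.4.** *Let $p,u,z\in X$, $\mu\ge0$ and $\psi(w)=\lim_U\|x_n-w\|^2+\mu\|w-p\|^2$. If $z$ minimizes $\psi$ on the segment $[z,u]$, then*

$$\lim_U\langle u-z,j(x_n-z)\rangle\le\mu\langle u-z,j(z-p)\rangle.$$

*Proof.* Let $z_t=z+t(u-z)$, $0<t\le1$. By (2.1),

$$0\le\psi(z_t)-\psi(z)\le-2t\lim_U\langle u-z,j(x_n-z_t)\rangle+2t\mu\langle u-z,j(z_t-p)\rangle.$$

Divide by $t$ and let $t\downarrow0$. □

The last lemma plays the role of Maingé's subsequence technique [15].

**Lemma 2.5.** *Let $\{a_n\},\{\delta_n\}$ be bounded real sequences with $a_{n+1}\le(1-\eta_n)a_n+\eta_n\delta_n$ for large $n$, where $\eta_n\in[0,1]$ and $\sum\eta_n=\infty$. Put $L=\limsup a_n$. Then some $U\in\mathbb N^*$ satisfies $\lim_Ua_{n+1}=L$ and $\lim_U\delta_n\ge L$.*

*Proof.* For $r<L$, the set $\{n:a_{n+1}>r,\ \delta_n>r\}$ is infinite. Otherwise $(a_{n+1}-r)^+\le(1-\eta_n)(a_n-r)^+$ for large $n$, which gives $L\le r$. These sets decrease as $r\uparrow L$, so some free ultrafilter contains all of them. □

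## 3. Main results

The following are our *standing assumptions*.

* $X$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.
* For $k=1,\dots,N$, the operator $B_k$ is $m$-accretive with $D(B_k)\subset C$.
* There is $\rho>0$ such that $I-\rho A_k:C\to X$ is nonexpansive for $k=1,\dots,N$.
* The mappings $S_1,\dots,S_M:C\to C$ are nonexpansive, and $\Omega\ne\emptyset$.

Let $x_1\in C$ and let $u_n\to u'$ in $X$. We consider the algorithm

$$\begin{cases} y_{k,n}=J^{B_k}_{\lambda_{k,n}}(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_{k,n}A_kx_n), & k=1,\dots,N,\\ z_{i,n}=(1-\gamma_{i,n})S_ix_n+\gamma_{i,n}\sum_{k=1}^N\omega_{k,n}y_{k,n}, & i=1,\dots,M,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\sum_{i=1}^M\tau_{i,n}z_{i,n}, & n\ge1.\end{cases} \tag{3.1}$$

Here $(\omega_{k,n})_k$ and $(\tau_{i,n})_i$ are probability vectors, and for some constants $a,b,d,e,f$:

(i) $\sigma_n\in[0,1]$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$;

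(ii) $0<a\le\gamma_{i,n}\le b<1$;

(iii) $0\le\beta_n\le d<1$;

(iv) $0<e\le\lambda_{k,n}\le f<\rho$.

Conditions (i)–(iv) are in force throughout this section. All weights and parameters may depend on the iterates. Scheme (1.2) is the case in which $\lambda_{k,n}=\lambda_n$ and the weights are concentrated at $k_n$ and $i_n$.

**Definition 3.1.** An index $k$ is *neglected* if there are $\varepsilon>0$ and finite intervals $E_m\subset\mathbb N$, with $\min E_m\to\infty$ and $|E_m|\to\infty$, such that

$$\max_{n\in E_m}\omega_{k,n}\to0\qquad\text{and}\qquad\|y_{k,n}-x_n\|\ge\varepsilon\ \text{ for all }n\in\textstyle\bigcup_mE_m.$$

A neglected index $i$ is defined in the same way, using $\tau_{i,n}$ and $\|z_{i,n}-x_n\|$. A run of (3.1) is *fair* if no index of either kind is neglected.

Since $u'$ need not lie in $C$, it is convenient to write one step as a mapping of two variables. Let $\Theta$ be the compact set of all tuples $\theta=((\lambda_k),(\omega_k),(\gamma_i),(\tau_i),\beta)$ allowed above, and put $\nu=1-f/\rho\in(0,1)$. Define mappings from $X\times C$ into $C$ by

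$$\begin{aligned}G_{k,\theta}(v,x)&=J^{B_k}_{\lambda_k}(\nu v+(1-\nu)x-\lambda_kA_kx),\\ Z_{i,\theta}(v,x)&=(1-\gamma_i)S_ix+\gamma_i\textstyle\sum_k\omega_kG_{k,\theta}(v,x),\\ T_\theta(v,x)&=\beta x+(1-\beta)\textstyle\sum_i\tau_iZ_{i,\theta}(v,x).\end{aligned}$$

By Lemma 2.1, these are continuous in $\theta$ for fixed $(v,x)$. We have $G_{k,\theta}(z,z)=z$ if and only if $z\in(A_k+B_k)^{-1}0$. In particular, all three mappings send $(p,p)$ to $p$ when $p\in\Omega$.

Let $\theta_n$ be the tuple used at step $n$. Put $s_n=\sigma_n/\nu$ and $v_n=x_n+s_n(u_n-x_n)$. Then

$$y_{k,n}=G_{k,\theta_n}(v_n,x_n),\qquad z_{i,n}=Z_{i,\theta_n}(v_n,x_n),\qquad x_{n+1}=T_{\theta_n}(v_n,x_n).$$

**Lemma 3.2.** *Let $\theta\in\Theta$ and $\kappa_\theta:=\nu(1-\beta)\sum_i\tau_i\gamma_i\in[\nu(1-d)a,\nu]$.*

*(a) If $g=G_{k,\theta}(v,x)-G_{k,\theta}(v',x')$, then*
$$\|g\|^2\le\nu\langle v-v',j(g)\rangle+(1-\nu)\|x-x'\|\,\|g\|.$$

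*(b) We have*
$$\|T_\theta(v,x)-T_\theta(v',x')\|\le\kappa_\theta\|v-v'\|+(1-\kappa_\theta)\|x-x'\|.$$
*The same holds for $G_{k,\theta}$ and $Z_{i,\theta}$, with $\nu$ and $\nu\gamma_i$ respectively in place of $\kappa_\theta$.*

*(c) Let $p\in\Omega$, $z\in C$ and $\|T_\theta(z,z)-p\|=\|z-p\|$. Then $T_\theta(z,z)=z$. Moreover, $z\in(A_k+B_k)^{-1}0$ if $\omega_k>0$, and $S_iz=z$ if $\tau_i>0$.*

*Proof.* Since $\lambda_k/(1-\nu)\le\rho$, the mapping $I-\frac{\lambda_k}{1-\nu}A_k$ is a convex combination of $I$ and $I-\rho A_k$, and so is nonexpansive. Thus (a) follows from Lemma 2.1. Part (b) follows from (a) and the triangle inequality.

For (c), put $r=\|z-p\|$ and $z'=T_\theta(z,z)$. The point $z'$ is a convex combination of $z$, the $G_{k,\theta}(z,z)$ and the $S_iz$, all of which lie within distance $r$ of $p$. By strict convexity, each of these points that has a positive coefficient equals $z'$. The coefficient of $G_{k,\theta}(z,z)$ is positive if $\omega_k>0$, and that of $S_iz$ is positive if $\tau_i>0$.

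Choose $k$ with $\omega_k>0$. By (a),

$$r^2\le\nu\langle z-p,j(z'-p)\rangle+(1-\nu)r^2.$$

Hence $\phi(z-p,z'-p)=0$, and $z'=z$ by Lemma 2.3(c). □

We next identify the limit, adapting the method of [18, 21].

**Lemma 3.3.** *For every $u\in X$ there is a unique $p\in\Omega$ with $\langle u-p,j(y-p)\rangle\le0$ for all $y\in\Omega$. Thus $Q_\Omega u:=p$ defines the sunny nonexpansive retraction of $X$ onto $\Omega$.*

*Proof.* Uniqueness follows by adding the inequalities for two such points.

Fix $\theta$ with all $\omega_k,\tau_i>0$, and write $T=T_\theta$, $\kappa=\kappa_\theta$ and $t_n=1/(n+1)$. By Lemma 3.2(b), $x\mapsto T(t_nu+(1-t_n)x,x)$ is a strict contraction of $C$. Let $w_n$ be its fixed point and put $\bar w_n=t_nu+(1-t_n)w_n$.

For $y\in\Omega$, Lemma 3.2(b) gives $\|w_n-y\|\le\|\bar w_n-y\|$. Pairing $\bar w_n-y=t_n(u-y)+(1-t_n)(w_n-y)$ with $j(\bar w_n-y)$, we obtain

$$\|\bar w_n-y\|^2\le\langle u-y,j(\bar w_n-y)\rangle. \tag{3.2}$$

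So both sequences are bounded and $\bar w_n-w_n\to0$. Fix $U\in\mathbb N^*$ and put $h(z)=\lim_U\|\bar w_n-z\|^2$. Since $w_n=T(\bar w_n,w_n)$,

$$h(T(v,z))\le\kappa h(v)+(1-\kappa)h(z),\quad v\in X,\ z\in C. \tag{3.3}$$

By reflexivity, the minimizers of $h$ on $C$ form a nonempty closed convex set. By (3.3), this set is invariant under $z\mapsto T(z,z)$. Let $p$ be a point of it nearest to a fixed $y_0\in\Omega$. Then $\|T(p,p)-y_0\|=\|p-y_0\|$, so $p\in\Omega$ by Lemma 3.2(c).

As $T(v,p)\in C$, (3.3) also gives $h(p)\le h(v)$ for every $v\in X$. Lemma 2.4 with $\mu=0$ and (3.2) with $y=p$ now show that $\lim_U\|\bar w_n-p\|=0$. Passing to the limit in (3.2) gives $\|p-y\|^2\le\langle u-y,j(p-y)\rangle$ for all $y\in\Omega$, which is the required inequality. □

**Lemma 3.4.** *The sequences in (3.1) are bounded, $v_n-x_n\to0$, and for each $p\in\Omega$,*

$$\|y_{k,n}-p\|,\ \|z_{i,n}-p\|,\ \|x_{n+1}-p\|\le\|x_n-p\|+o(1). \tag{3.4}$$

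*Suppose further that $U\in\mathbb N^*$ satisfies $\lim_U\|x_n-p\|=\lim_U\|x_{n+1}-p\|$, and that $\lim_U\omega_{k,n}>0$ and $\lim_U\tau_{i,n}>0$. Then*

$$\phi(y_{k,n}-p,x_{n+1}-p),\qquad\phi(S_ix_n-p,x_{n+1}-p),\qquad\phi(x_n-p,y_{k,n}-p)$$

*all tend to $0$ along $U$.*

*Proof.* Put $\eta_n=\kappa_{\theta_n}s_n$. Once $s_n\le1$, Lemma 3.2(b) gives

$$\|x_{n+1}-p\|\le(1-\eta_n)\|x_n-p\|+\eta_n\|u_n-p\|.$$

Hence $\{x_n\}$ is bounded and $v_n-x_n\to0$. Another use of Lemma 3.2(b) gives (3.4).

Let $R=\lim_U\|x_n-p\|$. The point $x_{n+1}$ is a convex combination of $x_n$, $y_{1,n},\dots,y_{N,n}$ and $S_1x_n,\dots,S_Mx_n$. If $\{w_n\}$ is any one of these sequences, then $\lim_U\|w_n-p\|\le R$, so

$$\lim_U\langle w_n-p,j(x_{n+1}-p)\rangle\le R^2.$$

The corresponding convex combination of these limits equals $R^2$. Equality therefore holds for every term whose coefficient has a positive limit. This proves the first two assertions and shows that $\lim_U\|y_{k,n}-p\|=R$. By Lemma 3.2(a) and $v_n-x_n\to0$,

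$$R^2\le\nu\lim_U\langle x_n-p,j(y_{k,n}-p)\rangle+(1-\nu)R^2,$$

which proves the third. □

The following lemma takes the place of asymptotic regularity and the demiclosedness principle.

**Lemma 3.5.** *Suppose that the run is fair. Let $p\in\Omega$ and $\mu>0$, and put*

$$h_U(z)=\lim_U\|x_n-z\|^2,\qquad\psi_U(z)=h_U(z)+\mu\|z-p\|^2.$$

*If $K\subset\mathbb N^*$ is nonempty and closed and $K-1\subset K$, then there are $U\in K$ and $z\in\Omega$ such that $z$ minimizes $\psi_U$ on $X$.*

*Proof.* **Step 1. A monotone quantity.** Each $\psi_U$ is continuous, coercive and strictly convex, so it has exactly one minimizer on $C$. The function $\Psi(U):=\min_C\psi_U$ is an infimum of continuous functions of $U$, and so is upper semicontinuous.

Put $\theta(U)=\lim_U\theta_n$ and $\kappa=\kappa_{\theta(U)}$. For fixed $v\in X$ and $z\in C$, the points $T_{\theta_n}(v,z)$ converge in norm along $U$ to $T_{\theta(U)}(v,z)$. Since $v_n-x_n\to0$, Lemma 3.2(b) yields

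$$\begin{aligned}h_{U+1}(T_{\theta(U)}(v,z))&\le\kappa h_U(v)+(1-\kappa)h_U(z),\\ \|T_{\theta(U)}(v,z)-p\|^2&\le\kappa\|v-p\|^2+(1-\kappa)\|z-p\|^2.\end{aligned} \tag{3.5}$$

Taking $v=z$, we see that $\Psi(U+1)\le\Psi(U)$ for every $U\in\mathbb N^*$.

**Step 2. An orbit on which $\Psi$ is constant.** By upper semicontinuity, $\Psi$ attains its maximum $\Psi^*$ over $K$ on a nonempty compact set $K_1\subset K$. Step 1 gives $K_1-1\subset K_1$. The nonempty compact sets $K_1-l$, $l\ge0$, are therefore decreasing and have a common point $U$. Thus $U+l\in K_1$ for all $l\ge0$.

Let $z$ be the minimizer of $\psi_U$ on $C$. We show by induction that it minimizes every $\psi_{U+l}$, $l\geq 0$, on $C$. Suppose it does so for $V=U+l$, and put $z'=T_{\theta(V)}(z,z)$. By (3.5),

$$\Psi^*\le\psi_{V+1}(z')\le\psi_V(z)=\Psi^*.$$

Both inequalities in (3.5) must then be equalities, so $\|z'-p\|=\|z-p\|$. Lemma 3.2(c) gives $z'=z$, which completes the induction. It also shows that, for every $l\ge0$,

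$$\lim_U\omega_{k,n+l}>0\ \Rightarrow\ z\in(A_k+B_k)^{-1}0,\qquad\lim_U\tau_{i,n+l}>0\ \Rightarrow\ S_iz=z. \tag{3.6}$$

Let $K_2\subset K_1$ be the closure of $\{U+l:l\ge0\}$. By continuity, $\psi_V(z)=\Psi^*=\Psi(V)$ for all $V\in K_2$. So $z$ is the minimizer of $\psi_V$ on $C$ for every $V\in K_2$.

**Step 3. The point $z$ belongs to $\Omega$.** Suppose that $z\notin(A_k+B_k)^{-1}0$ for some $k$. If $V\in K_2$ and $\lim_V\|y_{k,n}-x_n\|=0$, then $z'=G_{k,\theta(V)}(z,z)$ satisfies

$$h_V(z')=\lim_V\|G_{k,\theta_n}(v_n,x_n)-G_{k,\theta_n}(z,z)\|^2\le h_V(z),\qquad\|z'-p\|\le\|z-p\|.$$

Uniqueness of the minimizer gives $z'=z$, contrary to our supposition. Hence the continuous function $V\mapsto\lim_V\|y_{k,n}-x_n\|$ has no zero on the compact set $K_2$, and so exceeds some $\varepsilon>0$ there.

By (3.6), we also have $\lim_U\omega_{k,n+l}=0$ for all $l\ge0$. Thus, for each $m$, the set of $n\ge m$ such that

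$$\omega_{k,n+l}<1/m\quad\text{and}\quad\|y_{k,n+l}-x_{n+l}\|>\varepsilon\qquad(l=0,\dots,m)$$

belongs to $U$ and is nonempty. This says that $k$ is neglected, a contradiction. So $z$ solves all $N$ inclusions.

It follows that $Z_{i,\theta}(z,z)=(1-\gamma_i)S_iz+\gamma_iz$, which equals $z$ only if $S_iz=z$. The same argument, with $Z_{i,\theta}$, $z_{i,n}$ and $\tau_{i,n}$, shows that $S_iz\ne z$ would make $i$ neglected. Hence $z\in\Omega$.

**Step 4. Minimality on $X$.** For $v\in X$ we have $T_{\theta(U)}(v,z)\in C$. So (3.5) gives $\Psi^*\le\kappa\psi_U(v)+(1-\kappa)\Psi^*$. Since $\kappa>0$, we obtain $\psi_U(z)=\Psi^*\le\psi_U(v)$. □

We can now prove the main theorem.

**Theorem 3.6.** *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex Banach space $X$ with a uniformly Gâteaux differentiable norm. For $k=1,\dots,N$, let $B_k$ be $m$-accretive with $D(B_k)\subset C$, and let $A_k:C\to X$ be such that $I-\rho A_k$ is nonexpansive, where $\rho>0$. Let $S_1,\dots,S_M:C\to C$ be nonexpansive, and assume $\Omega\ne\emptyset$. Let $\{x_n\}$ be generated by (3.1), with $u_n\to u'\in X$ and conditions (i)–(iv). Then the following are equivalent:*

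*(1) $\{x_n\}$ converges strongly to $Q_\Omega u'$;*

*(2) $\{x_n\}$ converges strongly to a point of $\Omega$;*

*(3) the run is fair.*

*Proof.* Clearly (1) implies (2). If $x_n\to p\in\Omega$, then (3.4) gives $y_{k,n}\to p$ and $z_{i,n}\to p$, so (3) holds.

Assume (3), and put $p=Q_\Omega u'$ and $R=\limsup\|x_n-p\|$. For large $n$, (2.1) gives

$$\|v_n-p\|^2\le(1-s_n)\|x_n-p\|^2+s_n\delta_n,\qquad\delta_n:=2\langle u_n-p,j(v_n-p)\rangle.$$

By Lemma 3.2(b),

$$\|x_{n+1}-p\|^2\le(1-\eta_n)\|x_n-p\|^2+\eta_n\delta_n, \tag{3.7}$$

where $\eta_n=\kappa_{\theta_n}s_n\in[(1-d)a\sigma_n,\sigma_n]$. The uniform norm-to-weak\* continuity of $j$ gives $\delta_n-2\langle u'-p,j(x_n-p)\rangle\to0$. Also, by (3.4) and the definition of $R$,

$$\lim_U\|x_{n+1}-p\|=R\quad\Longrightarrow\quad\lim_U\|x_n-p\|=R. \tag{3.8}$$

Hence, by Lemma 2.5 applied to (3.7), the closed set

$$K=\Big\{U\in\mathbb N^*:\ \lim_U\|x_n-p\|=R,\quad 2\lim_U\langle u'-p,j(x_n-p)\rangle\ge R^2\Big\}$$

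is nonempty.

We check that $K-1\subset K$. Let $U+1\in K$, so that $\lim_U\|x_n-p\|=R$ by (3.8). Choose $k$ and $i$ with $\lim_U\omega_{k,n}>0$ and $\lim_U\tau_{i,n}>0$. Lemmas 3.4 and 2.3(a) give

$$\lim_U\langle u'-p,j(x_n-p)\rangle=\lim_U\langle u'-p,j(y_{k,n}-p)\rangle=\lim_U\langle u'-p,j(x_{n+1}-p)\rangle.$$

Thus $U\in K$.

For each $\mu>0$, Lemma 3.5 now provides $U_\mu\in K$ and a minimizer $z_\mu\in\Omega$. Comparison with $p$ gives $\mu\|z_\mu-p\|^2\le R^2$, so $z_\mu\to p$ as $\mu\to\infty$. By Lemmas 2.4 and 3.3,

$$\lim_{U_\mu}\langle u'-z_\mu,j(x_n-z_\mu)\rangle\le\mu\big(\langle u'-p,j(z_\mu-p)\rangle-\|z_\mu-p\|^2\big)\le0.$$

Since $U_\mu\in K$, it follows that

$$\frac{R^2}{2}\le\sup_n\big|\langle u'-p,j(x_n-p)\rangle-\langle u'-z_\mu,j(x_n-z_\mu)\rangle\big|.$$

The right side tends to $0$ as $\mu\to\infty$, again by the uniform norm-to-weak\* continuity of $j$. Hence $R=0$. □

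## 4. Deduced results of the main theorem

We now verify fairness for concrete rules, beginning with (1.2).

**Corollary 4.1.** *Let the standing assumptions and (i)–(iv) hold, and let $X$ be uniformly convex. Then the sequence generated by (1.2) converges strongly to $Q_\Omega u'$.*

*Proof.* Suppose that some index is neglected on intervals $E_m$, and fix $p\in\Omega$. By telescoping, there is $n_m\in E_m$ with

$$\|x_{n_m}-p\|-\|x_{n_m+1}-p\|\le\frac{\sup_n\|x_n-p\|}{|E_m|}.$$

Together with (3.4), this shows that the left side tends to $0$. Choose $U\in\mathbb N^*$ containing $\{n_m:m\ge1\}$. On some member of $U$, the pair $(k_n,i_n)$ has a constant value $(k,i)$.

By Lemmas 3.4 and 2.3(b), the mutual distances of $x_n$, $y_{k,n}$, $S_ix_n$ and $x_{n+1}$ tend to $0$ along $U$. Hence so do $\|y_{k_n,n}-x_n\|$ and $\|z_{i_n,n}-x_n\|$. These are the largest residuals of each kind, which contradicts the lower bound in Definition 3.1. So the run is fair, and Theorem 3.6 applies. □

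By Lemma 2.2 with $\rho=(\alpha q/\kappa_q)^{1/(q-1)}$, where $\alpha$ is the smallest of the accretivity constants, Corollary 4.1 contains [17, Theorem 3.4]. It also covers $L_p[0,1]$, $1<p<\infty$, $p\ne2$, whose duality mappings are not weakly sequentially continuous. Our proof is independent of [17, Lemma 3.2]. The argument given there estimates $z_{i_n,n+1}-z_{i_n,n}$ with the selected indices frozen, and so does not address a change of indices between steps.

To dispense with uniform convexity, we borrow the idea of ageing from scheduling. Define the *waiting time* of $k$ at step $n$ by

$$\ell_{k,n}=n-\max\big(\{0\}\cup\{m<n:k_m=k\}\big),$$

and define $\ell'_{i,n}$ in the same way from $\{i_m\}$.

**Corollary 4.2.** *Let the standing assumptions and (i)–(iv) hold. Let $\chi:\mathbb N\to[1,\infty)$ satisfy $\chi(l)\to\infty$. In (1.2), choose instead*

$$k_n\in\arg\max_k\chi(\ell_{k,n})\|y_{k,n}-x_n\|,\qquad i_n\in\arg\max_i\chi(\ell'_{i,n})\|z_{i,n}-x_n\|.$$

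*Then $\{x_n\}$ converges strongly to $Q_\Omega u'$.*

*Proof.* Suppose that $k$ is neglected on intervals $E_m$. The weights are $0$ or $1$, so for large $m$ the index $k$ is never selected in $E_m$. Its score at the last $N+1$ steps of $E_m$ therefore tends to infinity with $m$.

Since all residuals are bounded, the scores of indices with waiting time at most $N$ are bounded. So for large $m$, each of these $N+1$ steps selects an index whose waiting time exceeds $N$. The $N+1$ selected indices are then distinct, which is impossible. The same argument, with $M$ in place of $N$, applies to the indices $i$. □

The function $\chi$ may grow as slowly as we like, and may equal $1$ on any prescribed initial interval. The choice $\chi\equiv1$ would give (1.2).

Call the weights *intermittent* if there are $L\in\mathbb N$ and $\varepsilon>0$ such that every index receives weight at least $\varepsilon$ at least once in any $L$ consecutive steps. This includes cyclic and almost cyclic selection, as well as arbitrarily varying weights with a positive lower bound. No index can then be neglected, so we obtain the following.

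**Corollary 4.3.** *Let the standing assumptions and (i)–(iv) hold. If the weights are intermittent, then (3.1) converges strongly to $Q_\Omega u'$.*

For finite families, the next result replaces uniform convexity in [3, Theorem 4.1] by reflexivity and strict convexity, and also allows zero weights.

**Corollary 4.4.** *Let $X$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $S_1,\dots,S_M:C\to C$ be nonexpansive with $F=\bigcap_iF(S_i)\ne\emptyset$. Let $u,x_1\in C$ and*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(c_nx_n+(1-c_n)\sum_{i=1}^M\tau_{i,n}S_ix_n\Big),$$

*where $\alpha_n\in[0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\inf c_n\le\sup c_n<1$, and the weights are intermittent. Then $x_n\to Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* This is (3.1) with $N=1$, $A_1=B_1=0$, $\lambda_{1,n}=f=1$, $\rho=2$, $u_n=u$, $\beta_n=0$ and

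$$\gamma_{i,n}=\alpha_n+(1-\alpha_n)c_n,\qquad\sigma_n=\alpha_n/\gamma_{i,n}.$$

The inclusion $D(B_1)\subset C$ may fail, but Section 3 uses it only to ensure that $G_{1,\theta}$ takes values in $C$. Here $G_{1,\theta}(v,x)=\nu v+(1-\nu)x$ lies in $C$ whenever $v,x\in C$, so we restrict the variable $v$ to $C$.

This restriction is harmless. We have $x_n\in C$ for all $n$, $v_n\in C$ for large $n$, and $\bar w_n\in C$ in Lemma 3.3. Lemma 2.4 needs minimality only on segments $[z,u]\subset C$. The proof of Theorem 3.6 therefore applies. □

## 5. Applications

Let $C_1,\dots,C_N\subset C$ be closed convex sets admitting sunny nonexpansive retractions $Q_k:X\to C_k$. As in [2], consider the variational inequalities with solution sets

$$VI(C_k,A_k)=\{x\in C_k:\langle A_kx,j(y-x)\rangle\ge0\ \text{ for all }y\in C_k\}.$$

The corresponding application in [17] is set in Hilbert spaces.

**Theorem 5.1.** *Let $X$, the $A_k$ and the $S_i$ be as in Theorem 3.6, and assume that*

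$$\Omega=\Big(\bigcap_iF(S_i)\Big)\cap\Big(\bigcap_kVI(C_k,A_k)\Big)\ne\emptyset.$$

*Let $\{x_n\}$ be generated by (3.1) under (i)–(iv), with $Q_k$ in place of $J^{B_k}_{\lambda_{k,n}}$. Then $x_n\to Q_\Omega u'$ if and only if the run is fair. In particular, convergence holds under the rules of Corollaries 4.2 and 4.3.*

*Proof.* For $x\in C_k$, put

$$B_kx=\{w\in X:\langle w,j(y-x)\rangle\le0\text{ for all }y\in C_k\},$$

and let $B_kx=\emptyset$ otherwise. Adding two of the defining inequalities shows that $B_k$ is accretive. Its values are cones, and $x-Q_kx\in B_kQ_kx$ by (2.2). Hence $B_k$ is $m$-accretive and $J^{B_k}_\lambda=Q_k$ for all $\lambda>0$. Since $(A_k+B_k)^{-1}0=VI(C_k,A_k)$, Theorem 3.6 applies. □

## 6. Examples

In both examples, $C=X$, $N=1$ and $A_1=B_1=0$.

**Example 6.1.** Let $X$ be any smooth space that is not strictly convex. There are distinct unit vectors $w_1,w_2$ and a unit functional $x^*$ with $\langle w_1,x^*\rangle=\langle w_2,x^*\rangle=1$. The mappings $S_ix=\langle x,x^*\rangle w_i$, $i=1,2$, are nonexpansive, and $\Omega=\{0\}$.

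If $x_1=u_n=w_1$, then (3.1) gives $\langle x_n,x^*\rangle=1$ for all $n$, whatever the weights. So $\{x_n\}$ does not converge to $0$. Thus, among reflexive spaces with a uniformly Gâteaux differentiable norm, the conclusions of Theorem 3.6 and Corollaries 4.2 and 4.3 hold for all admissible data exactly when the space is strictly convex.

We next show that the factor $\chi$ in Corollary 4.2 cannot be dropped. We need an order-preserving version of the slowly turning orbits of Genel and Lindenstrauss [8] and Hundal [11]. Order $\ell_2$ coordinatewise, let $\{e_k\}$ be its standard basis, and fix $t=0.99^2$.

**Lemma 6.2.** *There are a nonexpansive, positively homogeneous, order-preserving mapping $W:\ell_2\to\ell_2$ and numbers $\varepsilon_k\in(0,0.01]$ such that $\Lambda=\operatorname{diag}(1-\varepsilon_k)$ and $T=(1-t)I+t\Lambda W$ satisfy*

$$\Lambda Wh\ge0.98h\quad(h\ge0),\qquad\|T^me_1\|_2\ge0.9\quad(m\ge0).$$

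*Proof.* Choose integers $m_k\ge2$ with $\prod_k\cos^{m_k}(\pi/(2m_k))\ge0.95$. For $k=1,2,\dots$ in turn, move along the quarter circle from $e_k$ to $e_{k+1}$ in $m_k$ equal steps. This produces unit vectors $g_0=e_1,g_1,g_2,\dots$, and the numbers $c_l=\langle g_{l-1},g_l\rangle$ satisfy $\prod_lc_l\ge0.95$.

Write $g_l=(\cos\alpha)e_k+(\sin\alpha)e_{k+1}$ with $0<\alpha\le\pi/2$, and put

$$a_l=(\sin\alpha)e_k-(\cos\alpha)e_{k+1},\qquad P_lh=h-\langle a_l,h\rangle^+a_l.$$

The mapping $P_l$ is the projection onto a half-space through $0$, so it is nonexpansive and positively homogeneous. It preserves order because it is continuous and its two linear pieces have nonnegative matrices. Also $P_rg_l=g_l$ for $r\le l$. On the segment $\Sigma_l=[g_{l-1},c_lg_l]$ we therefore have $P_r=I$ for $r<l$, while $P_l\equiv c_lg_l$.

Put $\delta_l=0.01\cdot2^{-l}$ and $w_1=0.005$. Given $w_l$, choose $n_l$ with $(1-tw_l)^{n_l}\le\delta_l$, and put $w_{l+1}=\min\{w_l/2,\delta_l/(2n_l)\}$. Let $\varepsilon_k$ be the minimum of $\delta_l/n_l$ over the finitely many steps $l$ whose coordinate plane contains $e_k$. Define

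$$W=I+\sum_lw_l(P_l-I).$$

Since $\sum w_l\le0.01$, this is a convex combination of $I$ and the $P_l$. It has the three stated properties, and $\Lambda Wh\ge0.99^2h$ for $h\ge0$.

For $h\in\Sigma_l$, put $h'=h+w_l(c_lg_l-h)$ and $L_lh=(1-t)h+th'$. Both points lie in $\Sigma_l$, and

$$\|Wh-h'\|_2\le\sum_{r>l}w_r\le\frac{\delta_l}{n_l},\qquad\|\Lambda h'-h'\|_2\le\frac{\delta_l}{n_l}.$$

Hence $\|Th-L_lh\|_2\le2\delta_l/n_l$. Moreover, $\|L_l^{n_l}g_{l-1}-c_lg_l\|_2\le\delta_l$. As $T$ is nonexpansive, we obtain $\|T^{n_l}g_{l-1}-c_lg_l\|_2\le3\delta_l$. By homogeneity and induction,

$$\|T^{n_1+\dots+n_l}e_1-c_1\cdots c_lg_l\|_2\le0.03.$$

So these iterates have norm at least $0.92$. Since $T0=0$, the sequence $\|T^me_1\|_2$ is nonincreasing, and the lemma follows. □

**Theorem 6.3.** *There are a strictly convex, 2-uniformly smooth space $X$, isomorphic to $\ell_2$ and with a weakly sequentially continuous duality mapping, nonexpansive mappings $S_1,S_2,S_3:X\to X$ with $\Omega=\{0\}$, and points $u,x_1\in X$, with the following property. For*

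$$u_n=u,\qquad\sigma_n=\frac1{n+1},\qquad\lambda_n=1,\qquad\beta_n=\gamma_{i,n}=0.01,$$

*the sequence generated by (1.2) does not converge weakly to $0$, however ties are broken.*

These data satisfy every hypothesis of [17, Theorem 3.4] except uniform convexity.

*Proof.* **Step 1. The space.** Let $|\cdot|_0$ be the norm on $\mathbb R^2$ dual to

$$(a,b)\mapsto\big(0.9(|a|+|b|)^2+0.1(a^2+b^2)\big)^{1/2}=(a^2+b^2+1.8|ab|)^{1/2}.$$

This expression is at least $|a|+0.9|b|$, so $|(1,\pm0.9)|_0=1$. Put $|\cdot|_k^2=(1-\varepsilon_k)|\cdot|_0^2+\varepsilon_k\|\cdot\|_2^2$. These norms are monotone in the absolute values of the coordinates, and

$$\|\cdot\|_\infty\le|\cdot|_k\le\|\cdot\|_2,\qquad(1-\varepsilon_k)\,|(1,\pm0.9)|_k\le1. \tag{6.1}$$

Let $X=\mathbb R\times\ell_2\times\ell_2$ with the norm

$$\|(\xi,h,v)\|^2=\xi^2+\sum_k|(h(k),v(k))|_k^2.$$

This space is strictly convex and isomorphic to $\ell_2$.

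The function $\frac12|\cdot|_0^2$ is conjugate to a $0.1$-strongly convex function, so its gradient is $10$-Lipschitz in the Euclidean norm. The same then holds for each $\frac12|\cdot|_k^2$. With (6.1), this gives

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+40\|y\|^2,$$

so $X$ is 2-uniformly smooth. Its duality mapping is bounded and acts separately and continuously on each finite-dimensional summand. It is therefore weakly sequentially continuous.

**Step 2. The mappings.** For $x=(\xi,h,v)$, define

$$\begin{gathered}S_1x=(\xi,\Lambda Wh,0.9\Lambda Wh),\qquad S_2x=(\xi,\Lambda Wh,-0.9\Lambda Wh),\\ S_3x=\big(0,\ h+(\xi-h(1))^+e_1,\ v\big).\end{gathered}$$

By (6.1), $S_1$ and $S_2$ are nonexpansive. The mapping $S_3$ replaces $(\xi,h(1))$ by $(0,\max\{\xi,h(1)\})$. It is nonexpansive because the maximum is $1$-Lipschitz for the sup norm, and because (6.1) gives

$$|(\max\{a,b\},c)|_1^2\le a^2+|(b,c)|_1^2\qquad(a,b\ge0).$$

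A common fixed point of $S_1$ and $S_2$ has $h=v=0$, and a fixed point of $S_3$ has $\xi=0$. Hence $\Omega=\{0\}$.

Take $u=(1,0,0)$ and $x_1=(0,e_1,0)$, and write $x_n=(\xi_n,h_n,v_n)$. Scheme (1.2) becomes

$$x_{n+1}=r_nx_n+tS_{i_n}x_n+\eta_nu,\qquad\eta_n=0.0099\sigma_n,\quad r_n=1-t-\eta_n\in(0,0.02).$$

By induction, $\|x_n\|\le1$, $\xi_n\ge0$ and $-0.9h_n\le v_n\le0.9h_n$. In particular $h_n\ge0$. Also $\xi_n>0$ for $n\ge2$.

**Step 3. A slowly decaying quantity.** Put $V(h)=\inf_{m\ge0}\|T^mh\|_2$ and $\mu_n=V(h_n)\le\|h_n\|_2$. On the positive cone, $V$ is monotone and positively homogeneous, and $V(Th)\ge V(h)$.

If $i_n\ne3$, then $Th_n\ge0.98h_n$ gives

$$h_{n+1}=Th_n-\eta_nh_n\ge(1-\eta_n)^2Th_n.$$

If $i_n=3$, then $h_{n+1}\ge(1-\eta_n)h_n$ and $h_{n+1}\ge t\xi_ne_1$. Since $V(e_1)\ge0.9$, we conclude that

$$\mu_{n+1}\ge(1-\eta_n)^2\mu_n\ \text{ for all }n,\qquad\mu_{n+1}\ge0.88\,\xi_n\ \text{ if }i_n=3. \tag{6.2}$$

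Thus $\mu_n$ is at least a positive multiple of $n^{-0.02}$, and $\sigma_n=o(\mu_n)$.

**Step 4. The steps at which $S_3$ is selected.** Let $D_n=\max_{i=1,2}\|S_ix_n-x_n\|$. For every $n$,

$$D_n\ge\tfrac12\|S_1x_n-S_2x_n\|\ge0.88\|h_n\|_2. \tag{6.3}$$

We claim that

$$D_n\ge1.7\|h_n\|_2\quad\text{if }i_{n-1}\ne3. \tag{6.4}$$

Suppose that $i_{n-1}=1$. Then $h_n\ge0.96h_{n-1}$, so

$$v_n\ge0.9(h_n-2r_{n-1}h_{n-1})\ge0.85h_n.$$

The last component of $x_n-S_2x_n$ is therefore $v_n+0.9\Lambda Wh_n\ge1.7h_n$. The case $i_{n-1}=2$ is symmetric, and (6.4) follows.

Next, $\|S_3x_n-x_n\|\le\sqrt2\,\xi_n$ and

$$z_{i,n}-x_n=0.99(S_ix_n-x_n)+0.01\sigma_n(u-x_n).$$

Hence the selection rule gives

$$\sqrt2\,\xi_n\ge D_n-\sigma_n\quad\text{if }i_n=3. \tag{6.5}$$

Let $n$ be large with $i_n=3$. By (6.3), (6.5) and $\sigma_n=o(\mu_n)$, we have $\xi_n\ge0.6\|h_n\|_2\geq 0.6\mu_n$. It follows that

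$$\xi_{n+1}=r_n\xi_n+\eta_n\le0.03\xi_n,\qquad\|h_{n+1}\|_2\ge0.98\xi_n.$$

So $\xi_{n+1}<0.6\|h_{n+1}\|_2$, which forces $i_{n+1}\ne3$. Thus, from some point on, $S_3$ is never selected twice in succession. We may then use (6.4) in (6.5). Since $1.7/\sqrt2>1.2$,

$$\xi_n\ge1.2\,\mu_n\quad\text{for all large }n\text{ with }i_n=3. \tag{6.6}$$

**Step 5. Failure of convergence.** Suppose that $\xi_n\to0$. When $i_n\ne3$, we have $1-\xi_{n+1}=(1-\eta_n)(1-\xi_n)$. Since $\sum\eta_n=\infty$, the index $3$ must be selected infinitely often.

Let $n<n'$ be consecutive large steps at which it is selected, and put $\Pi=\prod_{n<l<n'}(1-\eta_l)$. Then $1-\xi_{n'}\le\Pi$. By (6.2) and (6.6),

$$\xi_{n'}\ge1.2\,\mu_{n'}\ge1.2\,\Pi^2\mu_{n+1}\ge1.05\,(1-\xi_{n'})^2\xi_n\ge\xi_n.$$

The positive numbers $\xi_n$ are therefore eventually nondecreasing along these steps, which contradicts $\xi_n\to0$. Hence $\{x_n\}$ does not converge weakly to $0$. □

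For the same data, the rule of Corollary 4.2 gives $x_n\to0$ in norm.

## 7. Conclusion

For consistent finite systems in reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, and under the operator and parameter conditions of Section 3, fairness is necessary and sufficient for strong convergence of (3.1) to a solution. Intermittent rules and the farthest-point rule with waiting-time priority are always fair. The unmodified farthest-point rule is fair when the space is uniformly convex, but can fail when it is only strictly convex. Within this class of reflexive smooth spaces, strict convexity is exactly what fair rules require. The proof rests on compactness and gives no rate of convergence.

## References

[1] P.K. Anh, D.V. Hieu, *Parallel hybrid iterative methods for variational inequalities, equilibrium problems and common fixed point problems*, arXiv:1510.08006.

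[2] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl., **2006**(2006), Art. ID 35390.

[3] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757.

[4] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, Leiden, 1976.

[5] H.H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl., **202**(1996), 150-159. (The cyclic Hilbert space predecessor of Corollary 4.4.)

[6] R.E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc., **179**(1973), 251-262. (The source of the convex combination argument in Lemma 3.2(c).)

[7] Y. Censor, A. Nisenbaum, S. Reich, *Remotest operator control string-averaging methods in feasibility-seeking*, arXiv:2611.30201.

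[8] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[9] K. Goebel, S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[12] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13**(2002), 938-945.

[13] P.L. Lions, B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16**(1979), 964-979.

[14] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012**(2012), 25 pages.

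[15] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[16] G.B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl., **72**(1979), 383-390.

[17] J. Puangpee, S. Suantai, *A new parallel algorithm to solving a system of quasi-variational inclusion problems and common fixed point problems in Banach spaces*, Fixed Point Theory, **22**(2021), no. 2, 809-836.

[18] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75**(1980), 287-292.

[19] S. Suantai, P. Cholamjiak, P. Sunthrayuth, *Iterative methods with perturbations for the sum of two accretive operators in q-uniformly smooth Banach spaces*, RACSAM, **113**(2019), 203-223.

[20] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135**(2007), 99-106.

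[21] W. Takahashi, Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., **104**(1984), 546-553.

[22] H. Zegeye, N. Shahzad, *Strong convergence theorems for a common zero of a finite family of m-accretive mappings*, Nonlinear Anal., **66**(2007), 1161-1169.
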